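\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Uniformly Convex Schr\"odinger Potentials and Stability of Attractive Mean Field Games: Subcritical Rewards on the Line, Logarithmic Reward in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
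\maketitle

\begin{abstract}
Large-size populations whose agents are rewarded for being close to one another are a standard model of flocking and herding. The resulting mean field games are not monotone, and the usual stability estimates need weak attraction or small perturbations. This paper treats agents with nonlinear Langevin dynamics and quadratic control cost under one design constraint: the Schr\"odinger potential is uniformly convex with bounded Hessian. We consider all classical equilibria with bounded density, bounded second moments and drift of linear growth.

In one dimension, for the reward $\beta p^\alpha$ with $0<\alpha<2$ and any $\beta>0$, we prove that the stationary density is unique and that every such equilibrium is exponentially close to it away from the ends of the horizon. The range of exponents is sharp. The proof splits the density into a forward and a backward part in rank coordinates and builds a Lyapunov functional from them. For the reward $\beta\log p$ we obtain the corresponding estimate in any dimension, with the optimal rate, provided that $\nabla\log p$ also has linear growth.
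\end{abstract}

\section{Introduction}

Robotic swarms, crowds and markets are often modeled as a continuum of identical agents, each solving its own stochastic control problem. When the individual cost depends on the density $p$ of the population, the Nash equilibria are described by a mean field game (MFG) \cite{LL,HMC}. This is a backward Hamilton-Jacobi-Bellman (HJB) equation coupled with a forward Fokker-Planck (FP) equation. Flocking corresponds to a reward $F(p)$ which increases with the local density.

For agents with Langevin dynamics which do not interact, Bakshi, Fan and Theodorou \cite{BFT} asked which cost functions make the stationary density stable. Their answer is a growth condition on a Schr\"odinger potential $V$ formed from the cost and the dynamics. They proposed to carry the analysis over to MFGs and their solitons, in order to design the phase transitions of a population. We take up the basic question of that program: which costs force every equilibrium of a strongly attractive game toward one stationary density? The game may have many equilibria, and these need not minimize any functional. One has to exclude populations which stay split into groups, settle on a second profile, or oscillate forever.

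Exponential closeness to a stationary state in the interior of a long horizon is called the turnpike property. It is known for monotone couplings \cite{CLLP} and for displacement monotone ones \cite{CM}. It persists when the failure of monotonicity is small \cite{CP,CCDE,WY}. The closest of these results is due to Cirant and Porretta \cite{CP}, who treat attraction of growth $p^\alpha$, $\alpha<2/d$, on the torus, below a strength that depends on the initial density. Local results near a stable stationary state appear in \cite{Gueant09,BGT,CDB,GKM}, and Lyapunov methods for potential games on the torus in \cite{Hofer}. Some structural assumption is needed for strong attraction, since oscillating equilibria exist on compact state spaces \cite{Cirant19}.

On the whole space, Swiecicki, Gobron and Ullmo \cite{SGU,USG} described strong attraction by solitons of the nonlinear Schr\"odinger equation, using special solutions and variational approximations. Uniqueness of stationary ground states of given mass is known for classes of radial potentials \cite{HS}. We know of no earlier turnpike theorem that covers all equilibria at arbitrary strength of a local attraction.

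The first contribution of this paper is a representation of the one-dimensional game with a potential. If agents are labeled by their rank, the density is a \emph{sum} of a forward and a backward part, and both solve heat equations with the same nonnegative source. For uniformly convex $V$ with bounded $V''$ and subcritical attraction, this gives bounds independent of the horizon and of the equilibrium. Writing a density as a function of rank is classical \cite{Bobkov}, and Lagrangian coordinates were used for first order MFGs in \cite{CMP}.

The second contribution is a Lyapunov functional for this system. It is a time-dependent counterpart of the uniqueness argument of Brezis and Oswald for sublinear elliptic equations \cite{BO}. One of its two terms is a logarithmic estimate in the manner of Moser \cite{Moser}.

The main contribution is theorem \ref{thm:main}. In one dimension, if $0<\kappa\le V''\le K$, all equilibria in the class of definition \ref{def:eq} have the turnpike property. This holds for $F=\beta p^\alpha$ with $0<\alpha<2$ and any $\beta>0$, and for a wider class of rewards. No symmetry of $V$ is needed, and the initial density may have any number of distant peaks. Proposition \ref{prop:sharp} shows that neither the exponent $2$ nor convexity can be dropped.

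The fourth contribution concerns $F=\beta\log p$, the reference model of Gu\'eant \cite{Gueant09}, who studied the local stability of its Gaussian solutions. Under the same Hessian bounds on $V$, and for equilibria in which $\nabla\log p$ also has linear growth, theorem \ref{thm:log} gives a global estimate in any dimension. Its rate is $\sqrt\kappa$ for every $\beta$. The proof combines a theorem of Brascamp and Lieb \cite{BL} with forward and backward Fisher information estimates of the kind used for Schr\"odinger bridges by Conforti \cite{Conforti}.

Section \ref{sec:model} states the game and constructs its stationary solution. Section \ref{sec:rank} derives the rank representation. Section \ref{sec:design} contains the one-dimensional stability analysis and section \ref{sec:log} the multi-dimensional one. Section \ref{sec:concl} lists open questions.

\section{Control of Large-Size Populations}
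\label{sec:model}

We write $\av{\varphi}=\int\varphi\, p\rd x$ for the population average at a given time, $m(t)=\av{x}$ for the mean, and $W_1$ for the Wasserstein distance. Positive constants $C,c$ may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$.

\subsection{Control problem}

A representative agent in $\Rb^d$ starts with density $p_0$, obeys
\[
\rd x_t=(-\nabla\nu(x_t)+u_t)\rd t+\sigma\rd w_t ,
\]
and minimizes
\[
\Eb\Big[\int_0^T\Big(q(x_t)-F(p(t,x_t))+\frac R2|u_t|^2\Big)\rd t+v_T(x_T)\Big].
\]
Here $\nu$ and $q$ are smooth, and $F$ is smooth and nondecreasing on $(0,\infty)$. Problem \textbf{(P1)} is to find $p$ such that $p(t,\cdot)$ is the density of the optimally controlled $x_t$. The Schr\"odinger potential of \cite{BFT} is
\[
V=q+\frac R2|\nabla\nu|^2-\frac{\sigma^2R}{2}\Delta\nu .
\]
We measure position in units of $\sigma$ and cost in units of $\sigma^2R$, so that $\sigma=R=1$ from now on. The assumption on the data and the design constraint are as follows.
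\begin{itemize}
\item[\textbf{(A0)}] $p_0$ is a bounded continuous probability density with finite second moment. The function $h:=v_T+\nu$ equals $h_0+h_1$, where $h_0$ is smooth and convex with bounded Hessian, and $h_1\in C^1$ is bounded with bounded gradient.
\item[\textbf{(A1)}] $\kappa\,\mathrm{Id}\le\nabla^2V\le K\,\mathrm{Id}$ for some $0<\kappa\le K$. We put $a=\sqrt\kappa$.
\end{itemize}
For example, let $\nu$ be $|x|^2/2$ plus a smooth compactly supported function, with any number of wells, and let $v_T=0$. Then $h$ is admissible, and $q=q_0|x|^2$ gives \textbf{(A1)} once $q_0$ exceeds a threshold that depends only on $\nu$.

\subsection{PDE representation}

The HJB and FP equations of \textbf{(P1)} are
\begin{align*}
-\partial_tv&=q-F(p)-\tfrac12|\nabla v|^2-\nabla v\cdot\nabla\nu+\tfrac12\Delta v,\\
\partial_tp&=\nabla\cdot(p\nabla(v+\nu))+\tfrac12\Delta p ,
\end{align*}
and the optimal feedback is $u^*=-\nabla v$. The transforms $f=e^{-v-\nu}$ and $g=p/f$ of \cite{BFT}, which for $\nu=0$ are those of \cite{Gueant12,SGU}, give
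\begin{equation}\label{nls}
-\partial_tf=\tfrac12\Delta f+(F(fg)-V)f,\qquad
\partial_tg=\tfrac12\Delta g+(F(fg)-V)g .
\end{equation}
The closed-loop drift is $-b$, where $b=-\nabla\log f$. With $\cA=\partial_t+\frac12\Delta-b\cdot\nabla$ we have
\begin{equation}\label{gen}
\cA b=\nabla F(p)-\nabla V,\qquad \frac{\rd}{\rd t}\av{\varphi}=\av{\cA\varphi}
\end{equation}
for smooth $\varphi(t,x)$ compactly supported in $x$.

\begin{definition}\label{def:eq}
An equilibrium on $[0,T]$ is a smooth positive solution of \eqref{nls} on $(0,T)\times\Rb^d$ such that $p=fg$ and $b$ extend continuously to $[0,T]\times\Rb^d$, each $p(t,\cdot)$ is a probability density, and the functions $p$, $\av{|x|^2}$ and $|b|/(1+|x|)$ are bounded. It solves \textbf{(P1)} if $p(0)=p_0$ and $b(T)=\nabla h$.
\end{definition}

These three bounds only justify the calculations. Their values do not enter our estimates.

\subsection{Stationary solution}

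A \emph{stationary equilibrium} is an equilibrium of the form $f=e^{\lambda t}\psi(x)$, $g=e^{-\lambda t}\psi(x)$, so that
\begin{equation}\label{stat}
-\tfrac12\Delta\psi+(V-F(\psi^2))\psi=\lambda\psi,\qquad p^\infty=\psi^2 .
\end{equation}
From here to the end of section \ref{sec:design}, $d=1$ and $F$ extends continuously to $0$. We assume \textbf{(A1)} unless stated otherwise. Let $\cF(p)=\int_0^pF$ and define the pressure
\[
\Pi(p)=pF(p)-\cF(p)=\int_0^p\tau F'(\tau)\rd\tau .
\]
On bounded ranges of $p$ we have $0\le\Pi(p)\le Cp$. The assumptions on the reward are:
\begin{itemize}
\item[\textbf{(A2)}] $\Pi(p)/p^3$ is nonincreasing.
\item[\textbf{(A3)}] $\limsup_{p\to\infty}\Pi(p)/p^3<\pi^2/4$.
\end{itemize}
Both hold for $\beta p^\alpha$ with $0<\alpha<2$ and any $\beta>0$, and for $\beta p^2$ with $\beta<3\pi^2/8$. They also hold for every concave $F$, because $\Pi(p)/p^2=\int_0^1\tau F'(\tau p)\rd\tau$.

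\begin{lemma}\label{lem:stat}
If \textbf{(A1, A3)} hold, there is a stationary equilibrium.
\end{lemma}
\begin{proof}
We minimize $\cE(\psi)=\int[\frac12\psi'^2+V\psi^2-\cF(\psi^2)]$ subject to $\int\psi^2=1$. Since $(\cF/p)'=\Pi/p^2$, we have $\cF(p)\le Cp+\theta\pi^2p^3/8$ for some $\theta<1$. The inequality $\int\psi^6\le4\pi^{-2}(\int\psi^2)^2\int\psi'^2$ of \cite{Nagy} therefore bounds $\int(\psi'^2+x^2\psi^2)$ on minimizing sequences. Such sequences are precompact in $L^2\cap L^\infty$, so there is a bounded minimizer $\psi\ge0$. It solves \eqref{stat}, and hence is positive and smooth. Finally, $b=-\psi'/\psi$ satisfies $b'\ge b^2-C(1+x^2)$. If $|b(x)|/(1+|x|)$ were large, $b$ would blow up within distance one of $x$.
\end{proof}

\section{Schr\"odinger Approach in Rank Coordinates}
\label{sec:rank}

\subsection{Application of the rank transform}

Fix an equilibrium. The rank of an agent at $x$ is $s=\int_{-\infty}^xp(t,x')\rd x'$. For $0<t<T$ let $X(t,s)$ be the inverse map. We use the same letter for a function of $(t,x)$ and the corresponding function of $(t,s)$. Define
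\begin{equation}\label{R}
\cR\varphi=\int_x^\infty(\varphi-\av\varphi)\,p\rd x'
=\int_0^s\!\!\int_s^1\big[\varphi(X(t,s''))-\varphi(X(t,s'))\big]\rd s''\rd s' ,
\end{equation}
and set
\[
\Theta=\cR x,\qquad G=\cR V',\qquad \mu_-=\cR b,\qquad \mu_+=p-\mu_-,\qquad S=\Pi(p)+G .
\]
By \eqref{R} and \textbf{(A1)},
\begin{equation}\label{basic}
\Theta_s=m-X,\qquad\Theta_{ss}=-1/p,\qquad 0<\kappa\Theta\le G\le K\Theta .
\end{equation}
Since second moments are bounded, $\Theta,G,\mu_\pm$ are bounded continuous functions of $(t,x)\in[0,T]\times\Rb$. For the same reason $\Theta,G,\mu_-$ tend to zero as $|x|\to\infty$, uniformly in $t$. Let
\[
\cH_\pm=\pm\partial_t-\tfrac12p^2\partial_s^2 ,
\]
where $\partial_t$ is taken at fixed $s$.

\begin{theorem}\label{thm:rank}
Every equilibrium satisfies $\ddot m=\av{V'}$ and
\begin{equation}\label{rank}
\cH_\pm\mu_\pm=S,\qquad\cH_\pm\Theta=\mu_\pm\qquad\text{on }(0,T)\times(0,1).
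\end{equation}
\end{theorem}
\begin{proof}
We first control $b_x$ at infinity. Since $pF(p)_x=\Pi(p)_x$, equation \eqref{gen} gives, for compactly supported $\chi(x)$,
\[
\frac{\rd}{\rd t}\av{\chi^2b^2}
=\av{\chi^2b_x^2+4\chi\chi'bb_x+b^2\cA\chi^2-2\chi^2bV'}-2\int\Pi\,(\chi^2b)_x\rd x .
\]
Take $\chi=\chi_0(x/j)$, with $\chi_0=1$ near zero. Then $\chi'$ and $\cA\chi^2$ are bounded uniformly in $j\ge1$. Using $\Pi\le Cp$ and Young's inequality, and letting $j\to\infty$, we get $\int_0^T\av{b_x^2}\rd t<\infty$.

The same cutoffs and dominated convergence now extend the identities
\begin{align}
\frac{\rd}{\rd t}\av\chi&=\av{\tfrac12\chi''-b\chi'},\label{w1}\\
\frac{\rd}{\rd t}\av{\chi b}&=\av{\chi'(b_x-b^2)+\tfrac12\chi''b-\chi V'}-\int\Pi\chi'\rd x\label{w2}
\end{align}
to $\chi$ with bounded $\chi''$ in \eqref{w1}, and to $\chi$ constant near $\pm\infty$ in \eqref{w2}. In particular $\dot m=-\av b$ and $\ddot m=\av{V'}$.

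Letting $\chi$ tend to a step function in \eqref{w1} gives $X_t=-b-p_x/(2p)$. Letting it tend to $(\cdot-x)_+$ gives $\partial_t\int(x'-x)_+p\rd x'=p/2-\int_x^\infty bp$ at fixed $x$. Now $\Theta=\int(x'-X)_+p\rd x'+(1-s)(X-m)$, and the derivative of this expression with respect to $X$ vanishes. Hence, at fixed $s$,
\begin{equation}\label{thetat}
\Theta_t=p/2-\mu_-=(\mu_+-\mu_-)/2 .
\end{equation}
With $\Theta_{ss}=-1/p$, this proves $\cH_\pm\Theta=\mu_\pm$.

A step function in \eqref{w2} gives, at fixed $x$,
\[
\partial_t\int_x^\infty bp=pb_x-b^2p-\tfrac12(bp)_x-\Pi-\int_x^\infty V'p .
\]
Passing to fixed $s$ adds $-bpX_t=b^2p+bp_x/2$. Subtracting the derivative of $(1-s)\av b$ then leaves $\partial_t\mu_-=pb_x/2-S$. Since $\partial_s^2\mu_-=-b_x/p$, this is $\cH_-\mu_-=S$. Finally, two $s$-derivatives of \eqref{thetat} give
\begin{equation}\label{pt}
p_t=\tfrac12p^2(\mu_+-\mu_-)_{ss},
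\end{equation}
which says that $\cH_+\mu_+=\cH_-\mu_-$.
\end{proof}

For a stationary equilibrium we mark all quantities with $\infty$ and write $\phi(s)=p^\infty(X^\infty(s))$. Then \eqref{thetat} and \eqref{rank} give
\begin{equation}\label{phi}
\mu_\pm^\infty=\phi/2,\qquad\phi''=-4S^\infty/\phi^2,\qquad\phi(0)=\phi(1)=0,\qquad\int V'p^\infty\rd x=0 .
\end{equation}

\subsection{Interpretation}

Cut the population in two at rank $s$. By \eqref{R}, $\Theta$ measures the distance between the two groups and $\mu_-$ measures how fast the closed loop draws them together. Formally $\mu_+=\cR(-g_x/g)$ is the same quantity in reversed time. The source $S$ is the force holding the groups together. Both attraction and convexity contribute to it with a positive sign, which lets us use the maximum principle.

\begin{lemma}\label{lem:max}
Let $k(t)\ge0$ be continuous. Let $w(t,x)$ be bounded and continuous on $[t_0,t_1]\times\Rb$, where $[t_0,t_1]\subset[0,T]$, and $C^{1,2}$ inside. Then $w\ge0$ in each of the following cases:
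\begin{enumerate}
\item $(\cH_++k)w\ge0$ and $w(t_0)\ge0$.
\item $(\cH_-+k)w\ge0$, $w(t_1)\ge0$ and $\liminf_{|x|\to\infty}\inf_tw\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second case is the classical maximum principle in reversed time. In the first, $\cH_+=\partial_t-\frac12\partial_x^2-b\partial_x$ in the variables $(t,x)$. Since $b$ has linear growth, $e^{Ct}(1+x^2)$ is a supersolution for large $C$. Add a small multiple of it to $w$, apply the classical principle, and let the multiple tend to zero.
\end{proof}

Below, the condition at infinity always follows from $\mu_-,\Theta\to0$.

\section{Control Design}
\label{sec:design}

We first show that, away from the ends of the horizon and from the extreme ranks, $\mu_\pm$ are positive and comparable to $\phi$. Positivity is what makes the Lyapunov functional well defined.

\subsection{Perturbations of the equilibrium density}

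We measure the size of an equilibrium at the two ends by
\[
B=1+\|p(0)\|_\infty+\int|x|\,p(0,x)\rd x+\int(|x|+|b(T,x)|)\,p(T,x)\rd x ,
\]
and put $\delta(t)=B(e^{-at/2}+e^{-a(T-t)/2})$. Let $I(s)$ be the standard Gaussian density as a function of its own rank. It satisfies $I''=-1/I$, $I(s)=I(1-s)$, and $I(s)\asymp s\sqrt{\log(1/s)}$ for $s\le1/2$. For constants $k\ge a$,
\begin{equation}\label{barriers}
(\cH_\pm+k)\delta\ge\frac a2\delta,\qquad(\cH_\pm+k)I=\frac{p^2}{2I}+kI\ge\sqrt{2a}\,p .
\end{equation}

\begin{lemma}\label{lem:bounds}
Let \textbf{(A1, A3)} hold. With constants depending only on $V$ and $F$, every equilibrium satisfies
\begin{equation}\label{rough}
p+\Theta+|m|+|\ddot m|\le C(1+\delta).
\end{equation}
At times when $\delta\le1$, each of $\mu_+,\mu_-,\Theta$ lies between $cI-C\delta$ and $C(I+\delta)$. For a stationary equilibrium, $\phi\asymp\Theta^\infty\asymp I$.
\end{lemma}
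\begin{proof}
We use lemma \ref{lem:max} and \eqref{barriers} throughout. Note that $\Theta(0)$, $\Theta(T)$ and $|\mu_-(T)|$ are at most $B$. For constant $k$, \eqref{rank} gives
\begin{equation}\label{shift}
(\cH_\pm+k)(\mu_\pm-k\Theta)=S-k^2\Theta .
\end{equation}
The right side is nonnegative for $k=a$ and at most $\Pi(p)$ for $k=\sqrt K$.

\emph{Step 1: confinement.} Taking $k=a$ gives $\mu_-\ge a\Theta-C\delta$. Hence
\[
(\cH_++a)\Theta=p-\mu_-+a\Theta\le p+C\delta ,
\]
and so $\Theta\le C(I+\delta)$.

\emph{Step 2: no collapse.} By \textbf{(A3)} there are $\theta<1$ and $\zeta<\pi$ with
\begin{equation}\label{growth}
0\le\Pi(p)\le C+\theta\zeta^2p^3/4 .
\end{equation}
Let $E=(1+\delta)\cos(\zeta(s-\frac12))\asymp1+\delta$ and $N=\sup p/E<\infty$. With $k=\sqrt K$ we have $(\cH_\pm+k)E\ge\zeta^2p^2E/2$, so
\[
\Pi(p)\le C+\tfrac12\theta N\,(\cH_\pm+k)E .
\]
Also $\mu_-(T)\le B$, and $\mu_+(0)=p(0)-\mu_-(0)\le C\delta(0)$ by step 1. Therefore
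\[
\mu_\pm\le k\Theta+C(1+\delta)+\tfrac12\theta NE .
\]
Adding the two inequalities gives $N\le C+\theta N$. Hence $p$ and $\mu_\pm$ are at most $C(1+\delta)$. In particular $\mu_+(0)\ge-\mu_-(0)\ge-C\delta(0)$, and \eqref{shift} gives $\mu_+\ge a\Theta-C\delta$.

\emph{Step 3: the mean.} We have $|\ddot m-V'(m)|\le K\av{|x-m|}=2K\max_s\Theta$. Write $V'(m)=V'(0)+\varkappa(t)m$ with $\kappa\le\varkappa\le K$. Then
\begin{equation}\label{mean}
|\ddot m-\varkappa m|\le C(1+\max\nolimits_s\Theta)\le C(1+\delta).
\end{equation}
Since $(-\partial_t^2+\varkappa)(1+\delta)\ge\frac34\kappa(1+\delta)$ and $|m(0)|,|m(T)|\le B$, the maximum principle in $t$ completes the proof of \eqref{rough}. So far $F$ has entered the constants only through \eqref{growth}.

\emph{Step 4: tails.} If $\{\delta\le1\}$ is nonempty, it is an interval with $\delta=1$ at both ends. On it $p\le C$, so $\Pi(p)\le Cp$. At its ends $\mu_\pm\le C\delta$. Hence \eqref{shift} with $k=\sqrt K$ gives
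\[
\mu_\pm\le k\Theta+CI+C\delta\le C(I+\delta).
\]
Thus $p\le C_1(I+\delta)$. Let $w=\Theta+\delta-cI$ with $c<\min(1,1/(2C_1))$. It is positive at $s=0,1$. At a negative minimum in $s$ we would have $\delta<I$ and then $w_{ss}=-1/p+c/I<0$, which is impossible. So $\Theta\ge cI-\delta$, and the lower bounds on $\mu_\pm$ follow from steps 1 and 2.

For a stationary equilibrium, take $t=T/2$ and let $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let \textbf{(A0, A1, A3)} hold. For every $T>0$, problem \textbf{(P1)} has a solution. All solutions satisfy $B\le B_0$, where $B_0$ depends only on $V,h,p_0$.
\end{lemma}
\begin{proof}
Let $L_h=\|h_1'\|_\infty$. By \eqref{R}, $\mu_-(T)\ge-2L_hs(1-s)$. For $k(t)=a\tanh(a(T-t))$ we have $(\cH_-+k)(\mu_--k\Theta)=S-\kappa\Theta\ge0$. Since $s(1-s)$ is a supersolution,
\[
\mu_-\ge k\Theta-2L_hs(1-s).
\]
Let $\Sigma(t)$ be the variance. By Fubini's theorem, $\int\cR\varphi\rd x$ is the covariance of $x$ and $\varphi$. Also $\int s(1-s)\rd x$ is half the mean distance between two independent agents, so it is at most $\sqrt\Sigma$. Therefore
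\[
\dot\Sigma=1-2\int\mu_-\rd x\le1-2k\Sigma+4L_h\sqrt\Sigma .
\]
As $k\ge a\tanh a$ for $t\le T-1$, this bounds $\Sigma$, and hence $\Theta$, independently of $T$. By \eqref{mean}, $|\ddot m-\varkappa m|\le C$. From $\dot m(T)=-\av{h'}$ we get $|\dot m(T)+\varkappa_Tm(T)|\le C$ for some $\varkappa_T\ge0$. Comparison with $C(1+e^{a(t-T)})$ bounds $|m|$. Thus $B\le B_0$.

For existence, fix $T$ and replace $F(p)$ by a bounded continuous function $W(t,x)$. Define $f$ by the Feynman-Kac formula, and let $p^W$ be the density of the optimally controlled agent. Mark with $0$ the case $W=h_1=0$. The inequalities of Pr\'ekopa and H\"older, applied to that formula, give $0\le b^0_x\le\sup h_0''+KT$. Hence $p^0$ is bounded, and the transition operators for the drift $-b^0$ satisfy \cite{EL}
\[
\|\partial_xP^0_{t,t'}\varphi\|_\infty\le C\min\big(\|\varphi'\|_\infty,\ (t'-t)^{-1/2}\|\varphi\|_\infty\big).
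\]
The ratio $f/f^0=\Eb^0_{t,x}\exp(\int_t^TW-h_1(x_T))$ lies between two positive constants. By Duhamel's formula its $x$-derivative is bounded and continuous. So $b$ is continuous with linear growth, and $p^W\le Cp^0$. These bounds depend on $W$ only through $\|W\|_\infty$.

Bounded solutions of FP equations with a common local bound on the drift and the same continuous initial value are locally equicontinuous up to $t=0$ \cite[ch.~III]{LSU}. Together with dominated convergence in the Feynman-Kac formula, this shows that $W\mapsto p^W$ is continuous and compact for locally uniform convergence on sets $\{|W|\le C\}$.

Choose a bounded $F_M$, smooth on $(0,\infty)$, with $F_M=F$ on $[0,M]$ and $0\le F_M'\le F'$. The Schauder-Tychonoff theorem gives a fixed point $W=F_M(p^W)$. By interior regularity it is an equilibrium for $F_M$. Its pressure obeys \eqref{growth}, so \eqref{rough} and $B\le B_0$ bound $p$ independently of $M$. For large $M$ it solves \textbf{(P1)}.
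\end{proof}

The proof also shows that, under \textbf{(A0, A1)}, every Nash equilibrium with bounded continuous density satisfies definition \ref{def:eq}.

\subsection{Stability}

Fix the stationary equilibrium of lemma \ref{lem:stat}. At points $(t,s)$ where $\mu_\pm>0$, define
\[
r=\frac p\phi,\qquad z=\frac{\mu_+-\mu_-}{p},\qquad\ell=\log\frac{\mu_+}{\mu_-}=2\operatorname{artanh}z,\qquad Y=X-X^\infty .
\]
The density of the Lyapunov functional and the potential of its flux are
\[
n=\frac{zr}2-\frac\ell{4r},\qquad Q=\frac{r^3}{12}-\frac r8(2-z\ell).
\]

\begin{lemma}\label{lem:lyap}
Let \textbf{(A1, A2, A3)} hold. Wherever $\mu_\pm>0$,
\begin{equation}\label{local}
n_t\le(\phi^2Q_s)_s-2(G-G^\infty)Y_s-\frac{G^\infty}\phi\big[4(r-1)^2+rz^2\big].
\end{equation}
\end{lemma}
\begin{proof}
We differentiate the two terms of $n$ separately. By \eqref{rank}, $\partial_t(\mu_+-\mu_-)=\frac12p^2p_{ss}+2S$. Substituting $p=r\phi$ gives
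\[
\frac{p^2p_{ss}}\phi=\frac13\big(\phi^2(r^3)_s\big)_s-2r\phi^2r_s^2+r^3\phi\phi'' .
\]
Since $zr=(\mu_+-\mu_-)/\phi$, equation \eqref{phi} yields
\begin{equation}\label{first}
\partial_t\frac{zr}2\le\frac1{12}\big(\phi^2(r^3)_s\big)_s+\frac{S-r^3S^\infty}\phi .
\end{equation}

For the second term let $\Omega=2p-(\mu_+-\mu_-)\ell$. This is a concave function of $(\mu_+,\mu_-)$, by the joint convexity of $\mu_+\log(\mu_+/\mu_-)$ and of $\mu_-\log(\mu_-/\mu_+)$. Its partial derivatives are $p/\mu_\pm\mp\ell$. From \eqref{rank} and \eqref{pt},
\begin{align*}
\partial_t\frac\ell p
&=\frac12\Big(\frac p{\mu_+}-\ell\Big)\partial_s^2\mu_++\frac12\Big(\frac p{\mu_-}+\ell\Big)\partial_s^2\mu_-+\frac S{\mu_+\mu_-}\\
&\ge\frac12\Omega_{ss}+\frac{4S}{p^2}.
\end{align*}
The inequality uses concavity, $S\ge0$ and $4\mu_+\mu_-\le p^2$. Multiply by $\phi/4$, and use $\phi\Omega_{ss}=(\phi^2(\Omega/\phi)_s)_s+\phi''\Omega$ and $\Omega/\phi=r(2-z\ell)$. This gives
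\begin{equation}\label{second}
\partial_t\frac\ell{4r}\ge\frac18\big(\phi^2(\Omega/\phi)_s\big)_s+\frac1\phi\Big[\frac S{r^2}-rS^\infty+\frac{rz\ell}2S^\infty\Big].
\end{equation}
Subtract \eqref{second} from \eqref{first}. Since $z\ell\ge2z^2$ and $S^\infty\ge G^\infty$,
\[
n_t\le(\phi^2Q_s)_s+\frac1\phi\big[(1-r^{-2})(S-r^3S^\infty)-rz^2G^\infty\big].
\]
The pressure contributes $(1-r^{-2})(\Pi(r\phi)-r^3\Pi(\phi))$ to the bracket, and this is nonpositive by \textbf{(A2)}. The potential contributes
\begin{align*}
(1-r^{-2})(G-r^3G^\infty)
={}&2(1-r^{-1})(G-G^\infty)-(1-r^{-1})^2G\\
&-(r-1)^2(r+2+2r^{-1})G^\infty .
\end{align*}
Now use $G\ge0$, $r+2+2/r\ge4$ and $(1-r^{-1})/\phi=-Y_s$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d=1$, let $F$ be continuous and nondecreasing on $[0,\infty)$ and smooth on $(0,\infty)$, and let \textbf{(A1, A2, A3)} hold. Then the stationary equilibrium is unique. There are $C,\omega>0$, depending only on $V$ and $F$, such that every equilibrium on any interval $[0,T]$ satisfies
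\begin{equation}\label{turnpike}
\|p(t)-p^\infty\|_{L^\infty(\Rb)}+W_1(p(t),p^\infty)\le CB\big(e^{-\omega t}+e^{-\omega(T-t)}\big),\qquad0\le t\le T .
\end{equation}
If \textbf{(A0)} also holds, then \textbf{(P1)} has a solution for every $T$, and all its solutions satisfy \eqref{turnpike} with a constant $B_0(V,h,p_0)$ in place of $B$.
\end{theorem}
\begin{proof}
Fix a time $t_*$ and write $\delta(t_*)=\eps^2$. We show that the left side of \eqref{turnpike} at $t_*$ is at most $C\eps^{\gamma_0}$ for some $\gamma_0\in(0,1)$, provided that $\eps\le\eps_0(V,F)$. When $\eps>\eps_0$, it is at most $C\delta(t_*)$ by \eqref{rough}. Since $B\ge1$, the two bounds imply \eqref{turnpike} with $\omega=a\gamma_0/4$.

\emph{Step 1: localization.} Put $L=\log(1/\eps)$ and $J=[t_*-2L/a,\,t_*+2L/a]$. Since $|\dot\delta|\le a\delta/2$, we have $\delta\le\eps$ on $J$, and in particular $J\subset(0,T)$. As $I(\eps)/\eps\to\infty$, lemma \ref{lem:bounds} gives, for small $\eps_0$,
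\begin{equation}\label{comp}
\mu_+\asymp\mu_-\asymp\Theta\asymp G\asymp I\qquad\text{on }J\times[\eps,1-\eps].
\end{equation}
On this set $r\asymp1$ and $|z|\le1-c$, so $n$ and $Q$ are bounded. Writing $n=\frac z2(r-r^{-1})-\frac1{2r}(\operatorname{artanh}z-z)$, we also get
\begin{equation}\label{nquad}
|n|\le C\big[(r-1)^2+z^2\big].
\end{equation}

Let $y=m-m^\infty$. By \eqref{rough}, $y$ and $\ddot y$ are bounded on $J$, and hence so is $\dot y$. A nonnegative concave function $w$ on $[0,1]$ satisfies $|w'|\le w/\min(s,1-s)$. Since $Y=y-(\Theta-\Theta^\infty)_s$, it follows that $|\phi'|+|Y|\le C\sqrt L$ on $J\times[\eps,1-\eps]$. Concavity also gives $\int_0^\eta|\Theta_s|\rd s\le\Theta(\eta)+2\eta|\Theta_s(\eta)|$. Hence, on $J$,
\begin{equation}\label{tail}
\int_{[0,\eta]\cup[1-\eta,1]}|Y|\rd s\le CI(\eta)\qquad(\eps\le\eta\le1/4).
\end{equation}

\emph{Step 2: the Lyapunov functional.} Choose a smooth $0\le\chi(s)\le1$, supported in $[\eps,1-\eps]$ and equal to $1$ on $[2\eps,1-2\eps]$, with $|\chi'|\le C/\eps$ and $|\chi''|\le C/\eps^2$. Where $\chi'\ne0$, the functions $\phi,G,G^\infty$ are at most $C\eps\sqrt L$. Therefore
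\[
\int\chi(\phi^2Q_s)_s\rd s=\int Q(\phi^2\chi')'\rd s=O(\eps L),\qquad\int\chi'(G-G^\infty)Y\rd s=O(\eps L).
\]
By \eqref{tail}, $\int\chi Y\rd s=y+O(\eps L)$. By theorem \ref{thm:rank} and \eqref{phi}, $(G-G^\infty)_s=\ddot y-V'(X)+V'(X^\infty)$. Integration by parts and \textbf{(A1)} now give
\[
-2\int\chi(G-G^\infty)Y_s\rd s\le2y\ddot y-2\kappa\int\chi Y^2\rd s+C\eps L .
\]
Define
\[
\cN=\int\chi n\rd s-2y\dot y,\qquad\cD=y^2+\dot y^2+\int\chi\big[Y^2+(r-1)^2+z^2\big]\rd s .
\]
Integrate \eqref{local} against $\chi$. The terms $2y\ddot y$ cancel, $G^\infty/\phi\ge c$, and $y^2\le2\int\chi Y^2+C\eps L$. Together with \eqref{nquad}, this gives on $J$
\begin{equation}\label{ode}
\dot\cN\le-c\cD+C\eps L,\qquad|\cN|\le C\cD,\qquad|\cN|\le C .
\end{equation}

\emph{Step 3: decay.} By \eqref{ode}, $\dot\cN\le\mp c\cN+C\eps L$ for both signs. Integrate the first inequality forward from the left end of $J$, and the second backward from its right end. We obtain
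\[
\cN(t_*)\le C\eps^{3\gamma},\qquad\cN(t_*+1)\ge-C\eps^{3\gamma}
\]
for some $\gamma\in(0,1/4)$. With $\tau=\eps^\gamma$, it follows that $\int_{t_*}^{t_*+1}\cD\rd t\le C\tau^3$. At some time in $[t_*,t_*+\tau]$ we thus have $\cD\le C\tau^2$, and then $\int_0^1|Y|\rd s\le C\tau$ by \eqref{tail}.

Let $w=\Theta-\Theta^\infty=\int_s^1(Y-y)$. Since $\Theta_t$ and $\dot y$ are bounded, we conclude that
\[
\sup\nolimits_s|w(t_*,s)|+|y(t_*)|\le C\tau .
\]

\emph{Step 4: uniform convergence.} We use the Krylov-Safonov theorem \cite{KS}: a bounded solution of $\partial_t\mu-A\mu_{ss}=S$ on a unit box, with $A\asymp1$ and $S$ bounded, has an interior H\"older bound whose exponent $\varsigma\in(0,1)$ and constant depend only on these bounds.

For $2\eps\le s_0\le1/2$, rescale the box $|s-s_0|\le s_0/2$, $|t-t_*|\le s_0^2/I(s_0)^2$ to unit size. By \eqref{comp}, the equations for $\mu_\pm$ take the form above, with time reversed for $\mu_-$. The same holds near $s=1$. For $2\eps\le\eta\le1/4$ this gives $\|p(t_*,\cdot)\|_{C^\varsigma[\eta,1-\eta]}\le C/\eta$, and likewise for $\phi$. On that interval $p,\phi\ge c\eta$ and $w_{ss}=1/\phi-1/p$. Hence $\|w\|_{C^{2,\varsigma}}\le C\eta^{-3}$, and interpolation yields
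\[
\|w(t_*,\cdot)\|_{C^2[\eta,1-\eta]}\le C\tau^{\varsigma/3}\eta^{-3}.
\]
Take $\eta=\tau^{\varsigma/12}$. Then $|Y|+|p-\phi|\le C\eta$ for ranks in $[\eta,1-\eta]$, and \eqref{tail} gives $W_1=\int_0^1|Y|\rd s\le CI(\eta)$.

The density $p^\infty$ is Lipschitz in $x$, because its derivative $\phi\phi'$ is bounded. So $|p(t_*,x)-p^\infty(x)|\le C\eta$ when the rank of $x$ lies in $[\eta,1-\eta]$. If the rank is below $\eta$, then $p(t_*,x)\le CI(\eta)$ by lemma \ref{lem:bounds}. In that case $x\le X^\infty(\eta)+C\eta$, so $p^\infty(x)\le CI(\eta)$ as well. The upper tail is the same. Since $I(\eta)\le C\sqrt\eta$, this proves \eqref{turnpike}.

For any other stationary equilibrium, $B$ does not depend on $T$. Taking $t=T/2\to\infty$ proves uniqueness. The last assertion is lemma \ref{lem:exist}.
\end{proof}

Applying \eqref{turnpike} on intervals that exhaust $\Rb$ excludes recurrent regimes.

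\begin{corollary}
Under the assumptions of theorem \ref{thm:main}, an equilibrium defined for all $t\in\Rb$ with $\sup_t(\|p(t)\|_\infty+\av{|x|+|b|})<\infty$ has $p\equiv p^\infty$. This includes every equilibrium for which $(p,b)$ is periodic in time.
\end{corollary}

\subsection{Necessity of the constraints}

Part 1 below shows that, under \textbf{(A1, A2)}, the stationary density is globally stable whenever it exists. Part 3 is a variant of the familiar symmetry breaking for strongly attractive ground states \cite{AFGST}.

\begin{proposition}\label{prop:sharp}
Let $d=1$.
\begin{enumerate}
\item If \textbf{(A1, A2)} hold and \textbf{(A3)} fails, there is no stationary equilibrium.
\item If \textbf{(A1)} holds and $F=\beta p^\alpha$ with $\alpha\ge2$, there is none for large $\beta$.
\item Let $V$ be nonconvex, with $V''$ bounded and $V\ge cx^2-C$, and let $F=\beta p^\alpha$ with $0<\alpha<2$. For every large $\beta$ there is $\xi\in\Rb$ such that the potential $V-\xi x$ has at least two stationary equilibria.
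\end{enumerate}
\end{proposition}
\begin{proof}
Multiply \eqref{phi} by $\sin\pi s$ and integrate. The boundary terms vanish because $\phi$ is concave and zero at the ends. Thus
\[
\pi^2\int_0^1\phi\sin\pi s\rd s=4\int_0^1\frac{\Pi(\phi)+G^\infty}{\phi^2}\sin\pi s\rd s .
\]
In part 1, $\Pi(\phi)\ge\pi^2\phi^3/4$ and $G^\infty>0$, a contradiction. In part 2 let $M=\max\phi$. Then $\phi\ge Ms(1-s)$ and $\Theta^\infty\ge s(1-s)/(2M)$, so $M\ge c_\alpha(\beta M^{\alpha-1}+\kappa M^{-3})$. This bounds $M$ from below and then $\beta$ from above.

For part 3, choose $x_0$ at which $V$ exceeds its convex envelope. It minimizes no function $V-\xi x$. Fix $\xi_0$ so large that the minimum points for $\xi=-\xi_0$ and $\xi=\xi_0$ lie on opposite sides of $x_0$. As in lemma \ref{lem:stat}, the energy with potential $V-\xi x$ has positive minimizers, and they are stationary equilibria.

Write this energy as $\cE_0+\av{V-\xi x}$, where $\cE_0$ is translation invariant. Minimizing sequences of $\cE_0$ at unit mass are precompact in $H^1$ up to translation \cite{CL}. Its minimizers decay exponentially and, by scaling, have width of order $\beta^{-1/(2-\alpha)}$. Compare with one of them placed at a minimum point of $V-\xi x$. As $\beta\to\infty$, any minimizer of the full energy then brings both $\cE_0$ and $\av{V-\xi x}$ within $o(1)$ of their infima, uniformly for $|\xi|\le\xi_0$. By scaling and precompactness, its density concentrates at its median. If also $\xi$ converges, the medians can therefore accumulate only at minimum points of the limiting potential.

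So for large $\beta$ the median never equals $x_0$, and it lies on opposite sides of $x_0$ for $\xi=\pm\xi_0$. If the positive minimizer were unique for each $\xi$, compactness would make its median continuous in $\xi$. This is a contradiction.
\end{proof}

\section{Multi-Dimensional Agents}
\label{sec:log}

Now let $d$ be arbitrary and $F=\beta\log p$ with $\beta>0$. Put $\rho=\sqrt{\beta^2+\kappa}$. The attraction makes the stationary density more strongly log-concave, and this gain compensates for the loss of monotonicity.

\begin{lemma}\label{lem:logstat}
Under \textbf{(A1)} there is a stationary equilibrium $\psi=e^{-U}$ with $k_0\,\mathrm{Id}\le\nabla^2U\le k_1\,\mathrm{Id}$, where $k_0=\beta+\rho$ and $k_1=\beta+\sqrt{\beta^2+K}$.
\end{lemma}
\begin{proof}
Suppose that a smooth potential $W$ has Hessian between $k_0^2$ and $k_1^2$. Then minus the logarithm of the ground state of $H=-\frac12\Delta+W$ has Hessian between $k_0$ and $k_1$. The lower bound is \cite[theorem 6.1]{BL}. For the upper bound, the Feynman-Kac formula for the Ornstein-Uhlenbeck process writes $e^{k_1|x|^2/2}e^{-tH}e^{-k_1|\cdot|^2/2}$ as an average of log-convex functions of $x$. It is therefore log-convex, and we normalize and let $t\to\infty$.

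Start from $\psi_0\propto e^{-k_0|x|^2/2}$, and let $\psi_{j+1}$ be the ground state for $W=V-\beta\log\psi_j^2$, all normalized in $L^2$. Since $k_0^2=\kappa+2\beta k_0$ and $k_1^2=K+2\beta k_1$, every $U_j=-\log\psi_j$ has Hessian between $k_0$ and $k_1$. In particular $|\min U_j|\le C$. For $\cE(\psi)=\int[\frac12|\nabla\psi|^2+V\psi^2-\beta\psi^2\log\psi^2]$, the Rayleigh principle gives
\[
\cE(\psi_{j+1})+\beta\int\psi_{j+1}^2\log\frac{\psi_{j+1}^2}{\psi_j^2}\le\cE(\psi_j).
\]
Since $\cE(\psi_j)\ge\int V\psi_j^2-C$, the minimum points of $U_j$ stay bounded and the relative entropies tend to zero. Along a subsequence $U_j$ and $U_{j+1}$ converge in $C^1_{\rm loc}$, and by Pinsker's inequality their limits agree. The eigenvalues lie between $\cE(\psi_{j+1})$ and $\cE(\psi_j)$, so they converge too. The limit solves \eqref{stat} and is smooth by elliptic regularity.
\end{proof}

Let $u^\infty=\nabla\nu-\nabla U$ be the stationary feedback, and let $\|\cdot\|_t$ be the norm of $L^2(p(t))$.

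\begin{theorem}\label{thm:log}
Let $d\ge1$ and $F=\beta\log p$ with $\beta>0$, and let \textbf{(A0, A1)} hold. The stationary equilibrium is unique. Every solution of \textbf{(P1)} for which $\nabla\log p$ is continuous on $[0,T]\times\Rb^d$ and $|\nabla\log p|/(1+|x|)$ is bounded satisfies
\[
\Big\|\nabla\log\frac{p(t)}{p^\infty}\Big\|_t+\|u^*(t)-u^\infty\|_t\le C\big(e^{-\sqrt\kappa\,t}+e^{-\sqrt\kappa\,(T-t)}\big).
\]
The constant $C$ depends on $d,\beta,V,h,p_0$, but not on $T$ or on the solution.
\end{theorem}
\begin{proof}
Let $\xi_-=-\nabla\log(f/\psi)$ and $\xi_+=-\nabla\log(g/\psi)$, with norms $n_\pm(t)=\|\xi_\pm\|_t$. Then $\xi_-=u^\infty-u^*$ and $\xi_++\xi_-=-\nabla\log(p/p^\infty)$. Subtracting the stationary case of \eqref{gen} gives
\[
\cA\xi_-=\nabla^2U\,\xi_--\beta(\xi_++\xi_-).
\]
Exchanging $f$ with $g$ and reversing time preserves definition \ref{def:eq}, by the assumption on $\nabla\log p$, and gives the equation for $\xi_+$. Apply \eqref{gen} to $|\xi_\pm|^2$ with the cutoffs used in theorem \ref{thm:rank}. We find that $n_\pm^2$ are absolutely continuous and
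\begin{equation}\label{npm}
\mp\frac{\rd}{\rd t}n_\pm^2\ge\|\nabla\xi_\pm\|_t^2+2\rho\,n_\pm^2-2\beta\,n_+n_- .
\end{equation}
Gronwall's lemma gives
\begin{align*}
n_+(t)&\le e^{-\rho t}n_+(0)+\beta\int_0^te^{-\rho(t-t')}n_-(t')\rd t',\\
n_-(t)&\le e^{-\rho(T-t)}n_-(T)+\beta\int_t^Te^{-\rho(t'-t)}n_+(t')\rd t' .
\end{align*}
The right side is an order preserving contraction in the supremum norm, because $\beta<\rho$. Put $\theta=\beta/(\rho+a)=(\rho-a)/\beta<1$ and
\[
N_+=n_+(0)e^{-at}+\theta n_-(T)e^{-a(T-t)},\qquad N_-=\theta n_+(0)e^{-at}+n_-(T)e^{-a(T-t)} .
\]
These functions solve $\pm\dot N_\pm+\rho N_\pm=\beta N_\mp$, with $N_+(0)\ge n_+(0)$ and $N_-(T)\ge n_-(T)$. Hence $n_\pm\le N_\pm$. For any stationary equilibrium $n_\pm$ are constant, so taking $t=T/2\to\infty$ proves uniqueness.

It remains to bound $n_+(0)$ and $n_-(T)$. Let $y(t)=\av{|x|^2}$ and $M=\sqrt{1+y(T)}$. Then $n_-(T)=\|\nabla h-\nabla U\|_T\le CM$. Moreover
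\[
n_+(0)\le\|\nabla\log(p_0/p^\infty)\|_0+N_-(0)\le C+\theta n_+(0)+n_-(T),
\]
so $n_+(0)\le CM$. Adding the two inequalities \eqref{npm} gives $\int_0^T\|\nabla\xi_-\|_t^2\rd t\le CM^2$.

By \eqref{gen} with cutoffs, $\dot y=d-2\av{x\cdot b}$ and
\[
\ddot y=2\av{|b|^2+x\cdot\nabla V-\nabla\cdot b}+2\beta d\ge\kappa y-C-C\|\nabla\xi_-\|_t .
\]
By \textbf{(A0)}, $x\cdot\nabla h\ge-C|x|$, so $\dot y(T)\le CM$. Integrate the last inequality against $\sinh(at)/\cosh(aT)$, whose $L^1$ and $L^2$ norms on $[0,T]$ are bounded independently of $T$. This gives $ay(T)\le ay(0)+CM$. Hence $M\le C$.
\end{proof}

The rate is optimal. For $V=\kappa|x|^2/2$, the translates $p^\infty(x-m(t))$ with $\ddot m=\kappa m$ are densities of equilibria in this class. Theorem \ref{thm:log} is an a priori estimate: for the logarithmic reward we do not prove existence of finite-horizon solutions for general data.

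\section{Conclusions}
\label{sec:concl}

Uniform convexity of the Schr\"odinger potential, with bounded Hessian, is a design constraint that does not depend on the strength of the attraction. For rewards satisfying \textbf{(A2, A3)} on the line, and for the logarithmic reward in any dimension, it leaves one stationary density and draws all equilibria of the stated classes toward it. On the line, with a subcritical power reward, any failure of convexity in a quadratically confining potential with bounded $V''$ can be turned into coexisting stationary regimes by strong attraction and a linear bias.

Several questions remain open. The rate in theorem \ref{thm:main} is not explicit, and theorem \ref{thm:log} suggests that it may be $\sqrt\kappa$ for well localized data. For $d\ge2$ and the rewards $\beta p^\alpha$ with $\alpha<2/d$, we have no substitute for the rank transform. Finally, we have not treated second order Langevin agents or uniqueness on a finite horizon.

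\end{document}
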